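\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\mo}{\mathcal{K}}
\newcommand{\mb}{\mathcal{B}}
\newcommand{\md}{\mathcal{D}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\Sb}{S_{\mathsf{b}}}
\newcommand{\co}[1]{\overline{#1}}
\newcommand{\half}{\tfrac12}
\newcommand{\qp}[1]{\langle #1,\co{#1},\emptyset\rangle}
\newcommand{\Qcan}{Q_{\mathsf{can}}}

\title{A Short Correctness Proof for Reasoner-Free Query Generation
in Interactive Knowledge Base Debugging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
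An interactive debugger locates the faults in a knowledge base (KB) by asking
queries that discriminate between candidate repairs. Rodler (2016) showed that,
for a KB in a monotonic logic with at least two known minimal diagnoses, an
optimized query can be generated without a logical reasoner. A first search
finds a partition of the diagnoses that passes a given goal test or else is best
among all partitions induced by queries made of KB axioms. A second search lists
the subset-minimal such queries for this partition, cheapest first.

We give a short, self-contained proof of this result for Rodler's own
algorithms, including their duplicate avoidance and pruning rules. It rests on
one equivalence, which removes the logic from the problem, and one set
inclusion, which governs the search. We also give a short proof of the
guarantees for the optional last stage, which minimizes an enriched query with
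the help of a reasoner. An example with four axioms shows that the optimality
statement does not extend to queries made of arbitrary formulas.
\end{abstract}

\section{Introduction}

Logical knowledge bases (KBs), such as the large ontologies used in medicine,
are useful only as long as their consequences are correct. A faulty KB typically
has many \emph{minimal diagnoses}, i.e.\ minimal sets of axioms whose deletion
repairs it. An interactive debugger decides between them by asking an expert
whether certain formulas hold in the intended domain \cite{SFFR12,R15}. Such a
\emph{query} splits the known diagnoses according to the answer they predict.
This split, the \emph{q-partition}, determines how informative the query is.
Computing it normally takes expensive calls to a reasoner.

The main result of Rodler \cite{R16} is that these calls can be avoided for
queries made of KB axioms. Among such queries, one can optimize first the
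q-partition and then the cost of a query for that q-partition, using set
operations alone. In \cite{R16} the result is spread over the propositions of
Sections~3.4 and~3.5. We collect it as Theorem~\ref{thm:main} and prove it from
the definitions. The proof is shorter for three reasons.
\begin{enumerate}[label=(\alph*)]
\item We describe \emph{all} queries made of KB axioms that have a given
q-partition by a single equivalence. Both the reachable q-partitions and their
minimal queries can be read off from it.
\item A single set inclusion shows that every q-partition still to be reached
lies beyond some successor of the current one. Completeness and minimality of
the successors follow together, and the initial state is not a separate case.
\item In both searches we follow one fixed target. For the first search this
yields completeness, absence of duplicates and optimality in one argument.
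\end{enumerate}
The algorithms and the result are Rodler's; our contribution is the proof. The
comparison of active learning measures in \cite[Sec.~3.2]{R16} is a separate
topic, which we neither use nor reprove.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:qc} states the
algorithms and the theorem, discusses earlier work (Section~\ref{sec:related}),
proves the theorem (Sections~\ref{sec:part} and~\ref{sec:query}) and treats the
optional last stage (Section~\ref{sec:enrich}). Section~\ref{sec:concl}
concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions}

As in \cite{R16}, entailment is monotonic, idempotent and extensive. All sets of
formulas are finite, and $X\models Y$ means that $X$ entails every member of
$Y$. Thus $X\models Y$ whenever $Y\subseteq X$, and $\models$ is transitive.

We write $U_S$ for the union of a collection $S$ of sets. A \emph{hitting set}
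of a collection is a set that meets each of its members. ``Minimal'' always
refers to inclusion.

\subsection{Knowledge Base Debugging: Basics}

A \emph{diagnosis problem instance (DPI)} $\langle\mo,\mb,P,N\rangle_R$ consists
of a set $\mo$ of possibly wrong axioms, a set $\mb$ of background axioms
disjoint from $\mo$, finite collections $P$ and $N$ of positive and negative
test cases (each a set of formulas), and requirements $R$, namely consistency
and possibly coherency.

Call a set of formulas \emph{faulty} if it violates a requirement or entails a
member of $N$. Each of these defects is the entailment of something forbidden: a
contradiction, the emptiness of a predicate, or a negative test case. Hence
\emph{a set that entails a faulty set is faulty}.

For $\md\subseteq\mo$ let $\mo_\md:=(\mo\setminus\md)\cup\mb\cup U_P$. The set
$\md$ is a \emph{diagnosis} if $\mo_\md$ is not faulty. Throughout, $\mD$ is a
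given set of $n\ge2$ minimal diagnoses, and $\co S:=\mD\setminus S$ for
$S\subseteq\mD$.

\subsection{Interactive Knowledge Base Debugging: Basics}

For a set $Q$ of formulas let
\[
\mD^+(Q):=\{\md\in\mD:\mo_\md\models Q\},\qquad
\mD^-(Q):=\{\md\in\mD:\mo_\md\cup Q\text{ is faulty}\},
\]
and let $\mD^0(Q)$ be the rest of $\mD$. The first two sets are disjoint, since
$\mo_\md$ cannot entail a faulty set. Adding $Q$ to $N$ eliminates exactly the
diagnoses $\mD^+(Q)$ from $\mD$, and adding $Q$ to $P$ eliminates exactly
$\mD^-(Q)$. If both sets are non-empty, $Q$ is a \emph{query} with
\emph{q-partition} $\langle\mD^+(Q),\mD^-(Q),\mD^0(Q)\rangle$. A query is
\emph{explicit} if $Q\subseteq\mo$. The next two definitions are from
\cite{R16}.

\begin{definition}[Canonical Query and Q-Partition]
For $\emptyset\ne S\subsetneq\mD$ let
$\Qcan(S):=U_\mD\setminus U_S$.\footnote{In \cite{R16} this set is written as
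$(\mo\setminus U_S)\cap(U_\mD\setminus I_\mD)$, where $I_\mD$ is the
intersection of all members of $\mD$. The two agree because
$I_\mD\subseteq U_S$ and $U_\mD\subseteq\mo$.}
If $\Qcan(S)$ is a query with q-partition $\qp S$, then this q-partition, and
for brevity also $S$, is called \emph{canonical}.
\end{definition}

\begin{definition}[Trait, Class]
Let $S\subseteq\mD$. The \emph{trait} of $\md\in\co S$ is $\md\setminus U_S$,
and these sets are the \emph{traits of $S$}. Grouping the members of $\co S$ by
their trait gives the \emph{classes of $S$}. A class is \emph{minimal} if its
trait is minimal among the traits of $S$.
\end{definition}

\section{Query Computation}\label{sec:qc}

\paragraph{The First Stage.}
Algorithm~\ref{alg:part} searches for a good q-partition $\qp S$. Quality is
given by a \emph{measure} $m(S)$ with values in a totally ordered set, smaller
values being better. The best set seen so far is kept in $\Sb$. There is an
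arbitrary \emph{goal test}, for instance closeness of $m(\Sb)$ to an ideal
value, and there is a \emph{pruning rule}. The rule is \emph{safe} if, whenever
it fires for a pair $(S,\Sb)$ with $m(\Sb)\le m(S)$, we have $m(\Sb)\le m(T)$
for all canonical $T\supsetneq S$. Table~\ref{tab:m} lists the measures and
rules used in \cite{R16}.

\begin{algorithm}[ht]
\caption{Search for a q-partition \cite[Algorithms~3 and~8]{R16}}\label{alg:part}
\begin{algorithmic}[1]
\State leave $\Sb$ undefined, run \Call{Search}{$\emptyset,\emptyset$}, and
return $\Sb$
\Procedure{Search}{$S,F$}
  \If{$S\ne\emptyset$}\Comment{$S$ is \emph{visited}}
    \If{$\Sb$ is undefined or $m(S)<m(\Sb)$} $\Sb\gets S$\EndIf
    \If{$\Sb$ passes the goal test} stop the entire search\EndIf
    \If{the pruning rule fires for $(S,\Sb)$} \Return\EndIf
  \EndIf
  \State list, in any order, the minimal classes $E_1,\dots,E_r$ of $S$ with
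  $E_i\cap F=\emptyset$ and $S\cup E_i\ne\mD$\label{line:list}
  \For{$i=1,\dots,r$}
    \State choose $\md_i\in E_i$ and run
    \Call{Search}{$S\cup E_i,\ F\cup\{\md_1,\dots,\md_{i-1}\}$}
  \EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

In \cite{R16} the set $F$ is called $\mD_{\mathsf{used}}$, and heuristics fix
the order in line~\ref{line:list}. That line covers both successor functions of
\cite{R16}. For $S=\emptyset$ the traits are the diagnoses themselves, which are
pairwise incomparable, so the minimal classes are the $n$ singletons. For other
$S$, the condition $S\cup E_i\ne\mD$ says that $S$ has at least two classes.

\paragraph{The Second Stage.}
Algorithm~\ref{alg:hs} lists queries for the selected q-partition. It uses a
\emph{cost} $c$ on the subsets of $\mo$, with values in a totally ordered set,
such that $X\subsetneq Y$ implies $c(X)<c(Y)$. Given positive fault
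probabilities $p(a)$ of the axioms, the three strategies of \cite{R16} are the
costs $|X|$, $\sum_{a\in X}p(a)$ and $(\max_{a\in X}p(a),|X|)$. Pairs are
ordered lexicographically, and $\max\emptyset:=0$.

\begin{algorithm}[ht]
\caption{Search for the queries of a canonical set $S$
\cite[Algorithm~9]{R16}}\label{alg:hs}
\begin{algorithmic}[1]
\State start with a queue that holds only $\emptyset$
\While{the queue is not empty}
  \State remove a set $X$ of least cost from the queue
  \If{$X$ contains an earlier output, or a copy of $X$ is still queued}
     discard $X$
  \ElsIf{$X$ misses some minimal trait $t$ of $S$}
     queue $X\cup\{a\}$ for each $a\in t$
  \Else\ output $X$
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

Both algorithms treat axioms as opaque labels, as do the measures, rules and
costs just mentioned. So they never call a reasoner.

\begin{theorem}[Rodler \cite{R16}]\label{thm:main}
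Let $\mD$ be a set of at least two minimal diagnoses of a DPI, under the
assumptions of Section~\ref{sec:prelim}.
\begin{enumerate}
\item \emph{(Successors)} For $S\subseteq\mD$, the minimal canonical proper
supersets of $S$ are exactly the sets $S\cup E\ne\mD$, where $E$ is a minimal
class of $S$.
\item \emph{(Soundness and completeness)} Algorithm~\ref{alg:part} terminates
and returns a canonical set. It visits only canonical sets, and none of them
twice. If neither the goal test nor the pruning rule fires, it visits all of
them.
\item \emph{(Optimality)} If the pruning rule is safe, the returned set passes
the goal test or minimizes $m$ over all canonical sets. The canonical sets are
exactly the sets $\mD^+(Q)$ of the explicit queries $Q$.
\item \emph{(Pruning)} Each rule in Table~\ref{tab:m} is safe for the measure in
its row.
\item \emph{(Queries)} For canonical $S$, Algorithm~\ref{alg:hs} terminates and
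outputs exactly the minimal explicit queries with q-partition $\qp S$, each once
and in order of non-decreasing cost.
\end{enumerate}
\end{theorem}

By part~5, the first output is a cheapest explicit query for the selected
q-partition. If Algorithm~\ref{alg:hs} is stopped after $j$ outputs, for example
by a timeout, it has produced $j$ cheapest minimal ones.

\subsection{Related Work}\label{sec:related}

The proof in \cite{R16} first develops canonical queries from justifications and
discrimination axioms, and then characterizes the canonical q-partitions. It
treats two successor functions, with separate soundness and completeness
arguments for the second. Two further lemmas bound the explicit queries of a
q-partition from below and above. The correctness of the recursive search is
given as a sketch, and that of the hitting set search is taken from \cite{R15}.
Later accounts of the method are \cite{RSS16}, which refers to \cite{R16} for
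the proofs, \cite{RSS17a,RSS17b}, which also proceed through canonical queries,
and the journal article \cite{R23}. We know of no shorter proof, although our
detailed comparison is with \cite{R16} and not with the full texts of
\cite{RSS17b,R23}.

Our starting point, Eq.~\eqref{eq:basic} below, already occurs in
\cite[Sec.~3.4.1]{R16}. The combinatorial ideas have precedents too. In formal
concept analysis \cite{GW99}, take the diagnoses as objects, the axioms as
attributes, and $a\notin\md$ as incidence. The canonical sets are then the
extents other than $\emptyset$ and $\mD$. In this language,
Proposition~\ref{prop:succ} is the known description of the neighbors of a
concept \cite{B86,BS04}, and Algorithm~\ref{alg:part} is close to the concept
generation of Berry, Bordat and Sigayret \cite{BBS07}. The link between minimal
generators and hitting sets is also known in that field, see \cite{JP05}.
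Splitting a solution space by the first index at which something happens is a
standard device \cite{L72}. Algorithm~\ref{alg:hs} is a best-first version of
Reiter's hitting set tree \cite{Rei87}, and we analyze it with the usual
invariant of uniform-cost search. No result of these works is assumed below.

\subsection{Finding Optimal Q-Partitions}\label{sec:part}

\subsubsection{Canonical Queries and Q-Partitions}

This is the only step in the proof of Theorem~\ref{thm:main} that involves
logic.

\begin{proposition}\label{prop:can}
For $\emptyset\ne S\subsetneq\mD$ the following are equivalent:
\textup{(i)}~$S$ is canonical; \textup{(ii)}~$S=\mD^+(Q)$ for an explicit query
$Q$; \textup{(iii)}~no trait of $S$ is empty, i.e.\ every $\md\in\mD$ with
$\md\subseteq U_S$ belongs to $S$. Moreover, the minimal explicit queries with
q-partition $\qp S$ are the minimal hitting sets of the traits of $S$.
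\end{proposition}

\begin{proof}
Let $Q\subseteq\mo$ and $\md\in\mD$. If $Q$ misses $\md$, then
$Q\subseteq\mo_\md$. If $a\in Q\cap\md$, then $\mo_\md\cup Q$ contains
$\mo_{\md\setminus\{a\}}$, which is faulty because $\md$ is minimal. Hence
\begin{equation}\label{eq:basic}
\mD^+(Q)=\{\md\in\mD:\md\cap Q=\emptyset\},\qquad
\mD^-(Q)=\{\md\in\mD:\md\cap Q\ne\emptyset\},
\end{equation}
and therefore
\begin{equation}\label{eq:key}
Q\text{ is a query with q-partition }\qp S
\iff Q\text{ misses }U_S\text{ and meets every trait of }S.
\end{equation}
Now (i)$\Rightarrow$(ii) is trivial, and (ii)$\Rightarrow$(iii) follows from
\eqref{eq:basic} and \eqref{eq:key}. The set $\Qcan(S)$ misses $U_S$ and is the
union of the traits, so \eqref{eq:key} also gives (iii)$\Rightarrow$(i).
Finally, a minimal hitting set of the traits lies in their union and thus
satisfies the right side of \eqref{eq:key}. Conversely, every set satisfying
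that side contains a minimal hitting set. This proves the last claim.
\end{proof}

\subsubsection{Q-Partition Successor Computation}

\begin{proposition}\label{prop:succ}
Let $S\subseteq\mD$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $E$ is a minimal class of $S$ and $S\cup E\ne\mD$, then $S\cup E$ is
canonical.
\item A canonical $T\supsetneq S$ contains every class of $S$ that it meets, and
it contains a minimal class of $S$.
\end{enumerate}
Consequently, part~1 of Theorem~\ref{thm:main} holds.
\end{proposition}

\begin{proof}
We use condition (iii) of Proposition~\ref{prop:can}.

(a) Let $t$ be the trait of $E$, so that $U_{S\cup E}=U_S\cup t$. If
$\md\in\co S$ is contained in this set, its trait is contained in $t$ and equals
$t$ by minimality. So $\md\in E$.

(b) Let $\md\in T\setminus S$. If the trait of $\md'\in\co S$ is contained in
that of $\md$, then
\[
\md'\subseteq U_S\cup\md\subseteq U_T,
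\]
so $\md'\in T$. This applies to all $\md'$ in the class of $\md$, and to all
$\md'$ in some minimal class.

The sets in (a) are pairwise incomparable, since classes are disjoint. By (b),
every canonical proper superset of $S$ contains one of them. So they are exactly
the minimal ones.
\end{proof}

\begin{example}
The running example of \cite{R16} has the minimal diagnoses $\{2,3\}$,
$\{2,5\}$, $\{2,6\}$, $\{2,7\}$, $\{1,4,7\}$ and $\{3,4,7\}$. The traits of
$S=\{\{1,4,7\}\}$ are $\{2,3\}$, $\{2,5\}$, $\{2,6\}$, $\{2\}$ and $\{3\}$. So
$S$ is canonical, its two successors add $\{2,7\}$ or $\{3,4,7\}$, and its only
minimal explicit query is $\{2,3\}$.
\end{example}

\subsubsection{The Search for Q-Partitions}

\begin{proposition}\label{prop:search}
Parts~2 and~3 of Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
Each call makes finitely many subcalls, all with a strictly larger $S$, so the
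search terminates. At least one singleton is visited, and every visited set is
canonical by Proposition~\ref{prop:succ}(a).

Say that a call $\textsc{Search}(S,F)$ \emph{owns} a canonical set $T$ if
$S\subseteq T$ and $T\cap F=\emptyset$. The root owns every canonical set, and
whatever a subcall owns is owned by its parent. Every call has
$S\cap F=\emptyset$, because the listed classes are disjoint from $F$, from $S$
and from one another. So a call that visits $T$ owns $T$.

Suppose that a call owns $T\ne S$ and reaches line~\ref{line:list}. By
Proposition~\ref{prop:succ}(b), $T$ contains a minimal class of $S$. This class
is listed, since $T\cap F=\emptyset$ and $T\ne\mD$. By the same proposition,
$E_i\subseteq T$ iff $\md_i\in T$. Hence \emph{exactly one} subcall owns $T$,
namely the one with the least $i$ such that $\md_i\in T$.

The calls that own $T$ therefore form a single path from the root, along which
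$S$ grows strictly. In particular, $T$ is visited at most once. Suppose that the
goal test never fires. Then the path ends either with a visit to $T$ or with a
pruning at some $S\subsetneq T$. This proves part~2. In both cases
$m(\Sb)\le m(T)$ at that moment: in the first by the update of $\Sb$, and in the
second by the update and safety. As $m(\Sb)$ never increases and $T$ was
arbitrary, the returned set minimizes $m$. The last sentence of part~3 is
contained in Proposition~\ref{prop:can}.
\end{proof}

\paragraph{The Pruning Rules.}
Let the diagnoses have positive probabilities $p(\md)$ with sum $1$. Put
$p(S):=\sum_{\md\in S}p(\md)$ and $\delta(S):=|p(S)-\half|$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l p{6.1cm} p{6.5cm}}
\toprule
name & $m(S)$, to be minimized & the rule fires for $(S,\Sb)$ if\\
\midrule
$\mathsf{ENT}$ & $\delta(S)$ & $p(S)\ge\half$\\
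$\mathsf{SPL}$ & $\bigl||S|-n/2\bigr|$ & $|S|\ge\lfloor n/2\rfloor$\\
$\mathsf{RIO}$ & $(|S|,\delta(S))$ if $|S|\ge k$, otherwise $\infty$ &
  $|S|=k$; or $|\Sb|=k<|S|$; or $|\Sb|=k$ and $p(S)-\half\ge\delta(\Sb)$\\
$\mathsf{KL}$ & $|S|\log p(S)+|\co S|\log p(\co S)$ & never\\
$\mathsf{EMCb}$ & $-p(S)\,|\co S|-p(\co S)\,|S|$ & never\\
$\mathsf{MPS}$ & $-p(S)$ if $|S|=1$, otherwise $0$ & always\\
$\mathsf{BME}$ & $-|S|$ if $p(S)<\half$, $-|\co S|$ if $p(S)>\half$,
  otherwise $0$ &
  $p(S)>\half$; or $|\co S|\le|S|+1$ and $p(S)<\half<p(S)+p(\md)$ for all
  $\md\in\co S$\\
\bottomrule
\end{tabular}
\caption{The comparisons and pruning rules of \cite[Algorithms~4 and~6]{R16}.
The integer $k$ is the number of diagnoses that $\mathsf{RIO}$ asks to
eliminate.}\label{tab:m}
\end{table}

\begin{proposition}\label{prop:prune}
Part~4 of Theorem~\ref{thm:main} holds.
\end{proposition}

\begin{proof}
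Let the rule fire, let $m(\Sb)\le m(S)$, and let $T\supsetneq S$ be canonical.
It suffices to show $m(T)\ge m(S)$ or $m(T)\ge m(\Sb)$.
\begin{itemize}
\item $\mathsf{ENT}$: $p(T)>p(S)\ge\half$, so $m(T)>m(S)$.
\item $\mathsf{SPL}$: $|T|>|S|$ and $|T|+|S|\ge n$, so
$|T|-n/2\ge\bigl||S|-n/2\bigr|$.
\item $\mathsf{RIO}$: If $|S|\ge k$, then $m(T)>m(S)$. Otherwise $|\Sb|=k$,
which is the least possible first component, and
$\delta(T)\ge p(T)-\half>\delta(\Sb)$. So $m(T)>m(\Sb)$.
\item $\mathsf{MPS}$: $|T|\ge2$, so $m(T)=0\ge m(S)$.
\item $\mathsf{BME}$: In both cases $p(T)>\half$, so
$m(T)=-|\co T|\ge1-|\co S|\ge m(S)$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
The table accounts for all measures to which \cite{R16} applies the search. On a
q-partition $\qp S$, information gain and answer entropy equal the binary
entropy of $p(S)$, least confidence is $\half+\delta(S)$, the margin is
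$2\delta(S)$, and $\mathsf{EMCa}$ and the Gini index are $\half-2\delta(S)^2$.
All of them rank as in the first row. Vote entropy is the binary entropy of
$|S|/n$ and ranks as in the second. Penalty terms for $\mD^0$ vanish.

Three rows need a comment. The row $\mathsf{RIO}$ is the one-sided criterion
that the search in \cite{R16} implements; the two-sided one, with
$\min(|S|,|\co S|)$ in place of $|S|$, is covered by part~3 with pruning
switched off. The definition of $\mathsf{MPS}$ also rewards a singleton $\co S$,
but this does not change the optimum, since all singletons are canonical. For
$\mathsf{BME}$, the pseudocode of \cite{R16} leaves the case $p(S)=\half$ open,
and we use the value $0$ from the definition of that measure.
\end{remark}

\subsubsection{Search Completeness Using Only Canonical Q-Partitions}

The restriction to explicit queries in part~3 cannot be dropped.

\begin{example}\label{ex:noncan}
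Let $\mb=\{z\}$, $P=N=\emptyset$ and $R=\{\text{consistency}\}$, and let $\mo$
consist of
\[
z\to(x\wedge y),\qquad z\to(x\wedge\neg y),\qquad
z\to(\neg x\wedge y),\qquad z\to(\neg x\wedge\neg y).
\]
Each axiom is consistent with $\mb$, but no two are. So the minimal diagnoses
are the four three-element subsets of $\mo$; let $\mD$ contain them all. Any two
of them cover $\mo$, so only singletons are canonical. The query $\{x\}$,
however, is entailed by two of the sets $\mo_\md$ and is inconsistent with the
other two. It has $\mD^0=\emptyset$ and beats every explicit query under
$\mathsf{SPL}$. In particular, non-canonical q-partitions with empty $\mD^0$
exist. This is left open in \cite[Sec.~3.4.2]{R16}, and the opposite is
conjectured in \cite[Conjecture~1]{RSS17a}.
\end{example}

\subsection{Finding Optimal Queries Given an Optimal Q-Partition}\label{sec:query}

\begin{proposition}\label{prop:hs}
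Part~5 of Theorem~\ref{thm:main} holds.
\end{proposition}

\begin{proof}
A set meets all traits iff it meets all minimal traits, so every output is a
hitting set of the traits. By Proposition~\ref{prop:can}, we must show that the
outputs are the minimal hitting sets, in order of cost. Each child $X\cup\{a\}$
meets more traits than $X$, so the tree of queued sets is finite and the
algorithm terminates. Repeated outputs are excluded by the discard rule.

We claim that, between iterations, \emph{every minimal hitting set $H$ that has
not been output contains a queued set}. This holds at the start. Suppose that
$X\subseteq H$ is removed. It contains no earlier output, since $H$ is minimal.
If it is discarded as a duplicate, its copy remains. If it is expanded along
$t$, then $H$ meets $t$ and so contains a child. If it is output, then $X=H$.
This proves the claim. As the queue is finally empty, every minimal hitting set
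is output.

Now let $X$ be about to be output. It had least cost in the queue, so the claim
gives $c(X)\le c(H)$ for every minimal hitting set $H$ not yet output. One such
$H$ lies inside $X$, because $X$ is a hitting set and contains no earlier
output. Strict monotonicity of $c$ forces $X=H$. So every output is minimal, and
the same inequality gives the order.
\end{proof}

Propositions~\ref{prop:succ}--\ref{prop:hs} together prove
Theorem~\ref{thm:main}.

\subsection{Query Enrichment and Optimization}\label{sec:enrich}

The optional last stage of \cite[Secs.~3.6 and~3.7]{R16} uses a reasoner to
replace axioms in a query by simpler formulas. Let $Q$ be an explicit query with
q-partition $\qp S$. Let $I$ be any finite set of entailments of
$(\mo\setminus U_\mD)\cup\mb\cup U_P\cup Q$ that is disjoint from $Q$. In
\cite{R16} a particular such set is obtained by two reasoner calls; we need no
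further property of it. Let $L_0$ list first $I$ and then $Q$, the latter by
ascending fault probability. For $X\subseteq L_0$, let $f(X)$ be the statement
that $\mo_\md\cup X$ is faulty for all $\md\in\co S$.

The minimization is done by Junker's \textsc{QuickXplain} \cite{J04}. For a
non-empty list $L$ and a set $A$, put $M(L,A):=\emptyset$ if $f(A)$ holds.
Otherwise put $M(L,A):=L$ if $|L|=1$. Otherwise split $L$ into a non-empty front
$L_1$ and a non-empty back $L_2$, and put
\[
X_2:=M(L_2,A\cup L_1),\qquad X_1:=M(L_1,A\cup X_2),\qquad M(L,A):=X_1\cup X_2.
\]
The procedure \textsc{minQ} of \cite{R16} is this recursion, with the test of
$f(A)$ skipped where it is already known to fail. The lexicographic description
of the output used below is Junker's. Minimality of the output is also proved in
\cite{R20}, whereas the ordering property is stated in \cite{R16} without proof.

\begin{proposition}
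The set $Q\cup I$ is a query with q-partition $\qp S$, and
$X:=M(L_0,\emptyset)$ is a minimal subset of it with this q-partition. If some
subset with this q-partition misses $Q$, then so does $X$. Otherwise $X$
minimizes $\max_{a\in X\cap Q}p(a)$ among these subsets. Computing $X$ takes
fewer than $2n|L_0|$ tests for faultiness.
\end{proposition}

\begin{proof}
For $\md\in S$, Eq.~\eqref{eq:basic} gives $Q\subseteq\mo_\md$, and hence
$\mo_\md\models Q\cup I$. So a subset of $Q\cup I$ has the q-partition $\qp S$
iff it satisfies $f$. The property $f$ passes to supersets and holds for $Q$,
hence for $Q\cup I$.

Give the $i$-th entry of $L_0$ the weight $2^i$. We show by induction on the
segment $L$ of $L_0$ that, if $f(A\cup L)$ holds, then $M(L,A)$ is the lightest
$Y\subseteq L$ with $f(A\cup Y)$. The two base cases are clear. In the recursive
case, the weight orders the subsets of $L$ first by their part in $L_2$ and then
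by their part in $L_1$. A part $Y_2\subseteq L_2$ can be completed to a solution
iff $f(A\cup L_1\cup Y_2)$ holds. By induction, $X_2$ is the lightest such part
and $X_1$ is its lightest completion, as required.

Thus $X$ is the lightest set satisfying $f$. It is therefore minimal, and its
last entry comes as early in $L_0$ as possible. By the order of $L_0$, this
gives both preference claims. The recursion has at most $2|L_0|-1$ calls, each
with at most $n$ tests.
\end{proof}

\section{Summary and Conclusion}\label{sec:concl}

For a set of KB axioms, the answer predicted by a minimal diagnosis depends only
on whether the two sets meet. The traits of a set of diagnoses then carry all
the information that the two searches need. Their non-emptiness characterizes
the canonical q-partitions, their union is the canonical query, their minimal
members give the successors, and their minimal hitting sets are the minimal
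explicit queries. Following one target through each search turns these facts
into a complete proof of Rodler's result. The optimality obtained is relative to
explicit queries, and Example~\ref{ex:noncan} shows that this restriction is
necessary.

\end{document}
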